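# Network Coding across Multicast Flows with Long Hard Deadlines: Capacity within a Factor of Four under Independent Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network coding (NC) across real-time multicast flows that share a single-hop broadcast erasure channel with immediate public feedback. Each flow has its own set of receivers, and these sets may overlap arbitrarily. Erasures are independent across slots and receivers, and each receiver may have a different erasure probability. In the limit of a long common deadline, we determine the capacity region within a factor of 4 and the smallest possible retransmission overhead within a factor of 8. The constants do not depend on the number of flows, the receiver sets or the erasure probabilities, and the comparison is with all codes, linear or not. Our scheme first repeats each packet uncoded, a number of times chosen by a linear program, and then repairs the remaining losses with a known unicast NC procedure. The key step turns a dual solution of this program into a random ordering of the receivers that certifies near-optimality. We also give an online scheduler that meets long-term delivery requirements, up to a vanishing fraction of the frame, whenever some code can meet four times these requirements. Our finite-deadline guarantee is effective only when the deadline is exponential in the number of receivers.

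## I. Introduction

A wireless access point that carries live media usually serves many streams at once. Each stream has its own audience, a user may follow several streams, and a packet that misses its deadline is worthless. To admit and schedule such traffic, one needs to know which combinations of rates can be delivered on time.

For a single flow and a long deadline, NC achieves the rate of the weakest receiver [2]. Yang, Sagduyu, Li and Zhang [1] studied how to adapt the coding block size to a hard deadline. They also scheduled multiple flows, each with its own receiver set and delivery ratio requirement. Their scheduler codes within each flow only, so a receiver gains nothing from overhearing other flows. With a common erasure probability $\epsilon$, the total throughput is then at most $1-\epsilon$.

Coding across flows is best understood when every flow has one receiver. The feedback capacity region for two unicast flows was found in [3], and sequential deadlines for two flows were treated in [6]. Wang [4] and Gatzianas, Georgiadis and Tassiulas [5] gave an outer bound with one inequality for each ordering of the receivers. They showed that it is tight for three receivers, for symmetric channels, and for "one-sidedly fair" rates over independent channels. Ghorbel, Kobayashi and Yang [7] extended these results to receivers with caches. They also solved a symmetric multicast case, in which the channels are i.i.d. and every set of exactly $j$ receivers wants a flow of the same rate.

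These results leave open the general traffic model of [1], in which any of the $2^N-1$ nonempty sets of $N$ receivers may want a flow at any rate. Two approaches suggest themselves: code each flow separately, or send every packet once and treat all losses as unicast traffic. Both can be off by an unbounded factor on the same instance (Section III-D).

Our objective is a characterization that holds for all receiver sets. Throughout, erasures are independent across slots and receivers, and feedback is heard by all nodes. The contributions are as follows.

- We develop a *repeat-then-code* (RTC) algorithm. Uncoded repetitions spread side information, and the number of repetitions is adapted to the flows by a linear program. The code is scalar linear over any field with at least $N$ elements.

- We prove that, as the deadline grows, RTC achieves the capacity region within a factor of 4 and the optimal overhead within a factor of 8. Here the overhead is the number of slots spent beyond one per delivered packet. To our knowledge, this is the first constant-factor characterization for arbitrary receiver sets.

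- We combine RTC with deficit-based scheduling over multiple frames. For long frames, the resulting online algorithm is within a factor of 4 of every policy, including policies that use arbitrary codes across flows.

The coded stage of RTC is the procedure of [4], [5], started from side information as in [7]. The outer bound also comes from these papers. The new ingredients are the adaptive repetition and the argument that compares its cost with the outer bound.

Section II gives the model and the outer bound. Section III develops RTC and proves the main result. Section IV treats multiple frames, and Section V concludes. Full proofs are in the Appendix.

## II. Multicast Throughput vs. Hard Deadline

### A. System Model

One transmitter serves the receivers $[N]=\{1,\dots,N\}$. There are $F$ flows, and flow $f$ is wanted by a nonempty set $\mathcal N_f\subseteq[N]$. Packets are independent uniform elements of a finite field $\mathbb F$ with $|\mathbb F|\ge N$. They are available at the start of a frame of $T$ slots and expire at its end.

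In slot $t$ the transmitter sends one element $X_t\in\mathbb F$. Receiver $i$ misses it with probability $\epsilon_i\in(0,1)$, independently across receivers and slots. The probabilities are known. The set $J_t$ of receivers that get $X_t$ is revealed to all nodes at the end of the slot. We write
$$\epsilon(B)=\prod_{i\in B}\epsilon_i,\qquad \epsilon_{\max}=\max_i\epsilon_i,\qquad \psi(y)=\frac{y}{1-y}.$$

A *code* chooses $X_t$ as an arbitrary function of the packets, of $J_1,\dots,J_{t-1}$, and of shared randomness. A packet of flow $f$ is *delivered* if, for the realized erasures and shared randomness, every receiver in $\mathcal N_f$ can compute it from what it has received by slot $T$, whatever the packet values. As in [1], only delivered packets count toward the throughput.

### B. An Outer Bound for All Codes

For $x\in\mathbb R_+^F$, let $|x|=\sum_f x_f$. For an ordering $\pi$ of the receivers, let $B_\pi(f)$ be the shortest prefix of $\pi$ that contains a member of $\mathcal N_f$. Define
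$$\Omega(x)=\max_\pi\sum_f x_f\,\psi\big(\epsilon(B_\pi(f))\big).\tag{1}$$

**Lemma II.1.** *If a code delivers $x_f$ packets of each flow $f$ in expectation, then $|x|+\Omega(x)\le T$.*

*Proof outline:* Give each receiver the observations and the flows of those ahead of it in $\pi$. This is the argument of [4], [5], [7]. Appendix A checks that it allows the set of delivered packets to depend on the erasures. $\square$

### C. Problem Formulation: An Overhead View

**Definition 1.** The *capacity region* $\mathcal C$ is the set of $\mu\in\mathbb R_+^F$ for which there are codes that deliver at least $\mu_fT-o(T)$ packets of each flow $f$ in expectation as $T\to\infty$. The *delivery time* of $x$ is $\tau(x)=\inf\{t>0:x/t\in\mathcal C\}$, and its *overhead* is $\tau(x)-|x|$.

By Lemma II.1, $\mathcal C$ lies in the outer region
$$\mathcal O=\{\mu\in\mathbb R_+^F:\ |\mu|+\Omega(\mu)\le1\},$$
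and the overhead is at least $\Omega(x)$. When coding across flows works well, the overhead is much smaller than $|x|$, and a constant-factor estimate of $\tau(x)$ says little about it. We therefore estimate both quantities.

## III. Network Coding with Adaptive Repetition

A repetition costs one slot, however many receivers want the packet. It also places the packet at more receivers, which makes later coded repairs cheaper. RTC balances these two effects.

### A. The Repeat-then-Code Algorithm

Let $r_0$ be the least positive integer with $\epsilon_{\max}^{r_0}\le1/2$.

**Definition 2.** A *repetition profile* for $x$ is an array $u_f(s)\ge0$, $1\le s\le r_0$, with $\sum_su_f(s)=x_f$. We set $u_f(s)=0$ for $s>r_0$.

RTC keeps one *token* for every equation that a receiver still needs. A token has an owner, a coding vector and a label. The label is a set of receivers for which that vector causes no interference.

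> **Algorithm 1: Repeat-then-Code (RTC), for an integer profile $u$**
>
> 1) For all $f$ and $s$, take $u_f(s)$ new packets of flow $f$ and send each of them uncoded $s$ times.
>
> 2) For each receiver $i$ and each of these packets that $i$ wants but has missed, create a token with owner $i$. Its vector is the unit vector of the packet. Its label consists of $i$ and all receivers that got the packet.
>
> 3) Take a label $S$ of smallest size among the remaining tokens. While tokens with label $S$ remain, do the following in each slot.
>
>    a) Select one token with label $S$ from every owner that has one. Send a linear combination $v$ of their vectors, chosen as in Lemma III.1.
>
>    b) Let $J$ be the set of receivers that get it. Delete the selected tokens whose owners are in $J$. Give every other selected token the vector $v$ and the label $S\cup J$.
>
> 4) Repeat step 3 until no token remains. Stop earlier if the deadline is reached.

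**Lemma III.1.** *The coefficients in step 3a can be chosen from the past feedback so that, once no token remains, every packet sent in step 1 is delivered.*

*Proof outline:* Each owner rules out at most one proper subspace of coefficient vectors, and $N\le|\mathbb F|$ such subspaces cannot cover the whole space. See Appendix B, which follows [4], [5]. $\square$

### B. Optimal Repetition Policy

Let
$$d_i(r)=\sum_{f:\,i\in\mathcal N_f}\ \sum_{s\le r}u_f(s)$$
be the number of packets wanted by $i$ that are sent at most $r$ times in step 1. Define
$$\varphi(u)=\sum_{f,s}(s-1)\,u_f(s)+\sum_{r\ge1}\max_i\ \psi(\epsilon_i^r)\,d_i(r),\qquad \Phi(x)=\min_u\varphi(u),\tag{2}$$
where the minimum is over the profiles for $x$. The first sum counts the extra repetitions, and the second bounds the cost of step 3.

**Theorem 1.** *Suppose that $|x|+\Phi(x)\le T$. Then RTC, using at most $x_f$ packets of each flow $f$, delivers at least $x_f-DT^{2/3}$ of them in expectation, where*
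$$D=1+r_0+\frac{N2^{N+1}}{1-\epsilon_{\max}}.$$

*Proof outline:* After $r$ transmissions, a packet has been heard by exactly $S\setminus\{i\}$ with $\psi(\epsilon_i^r)$ times the probability that it has been heard by exactly $S$. Summing over the labels $S$ gives (2), much as in decentralized coded caching [8]. A second-moment bound handles the deadline. See Appendix C. $\square$

**Remarks:** 1) With one auxiliary variable for each maximum, (2) is a linear program. 2) For $r_1\ge r_0$, the terms with $r>r_1$ add up to at most $2|x|\epsilon_{\max}^{r_1}/(1-\epsilon_{\max})$. Hence a profile within $\delta|x|$ of optimal is given by a program of size polynomial in $N$, $F$, $1/(1-\epsilon_{\max})$ and $\log(1/\delta)$. In contrast, (1) ranges over $N!$ orderings.

The dual of (2) assigns a price to each flow. Let $\beta=(\beta(1),\beta(2),\dots)$ be a sequence of probability vectors on $[N]$, and put
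$$\theta_f(r)=\sum_{i\in\mathcal N_f}\beta_i(r)\,\psi(\epsilon_i^r),\qquad C_f(\beta)=\min_{s\ge1}\Big\{s-1+\sum_{r\ge s}\theta_f(r)\Big\}.\tag{3}$$

**Lemma III.2.** $\Phi(x)=\max_\beta\sum_fx_f\,C_f(\beta)$.

*Proof:* Writing each maximum in (2) as a maximum over probability vectors gives
$$\varphi(u)=\max_\beta\sum_{f,s}u_f(s)\Big[s-1+\sum_{r\ge s}\theta_f(r)\Big].$$
Both $u$ and $\beta$ range over compact convex sets, with the product topology for $\beta$. The expression is affine in each, and it is continuous because the series converges uniformly. By the minimax theorem we may minimize over $u$ first, which selects the best $s\le r_0$ for each flow. For $r\ge r_0$ we have $\theta_f(r)\le1$, so no $s>r_0$ gives a smaller bracket. $\square$

### C. Approximate Capacity Region

To compare $\Phi$ with $\Omega$, we need one distribution over orderings that recovers a constant fraction of the price of every flow. Rounding a covering program to an ordering is a familiar idea from min-sum set cover [9]. Here a flow's reward depends on the erasure probabilities of all receivers up to its first one, and we build the ordering from a Poisson process matched to this reward.

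Let $\alpha(1),\alpha(2),\dots$ be probability vectors on $[N]$, and let $z_r=1/(2r)$. Take a Poisson process on $[N]\times(0,1/2]$ with the finite intensity
$$\Lambda(i,dz)=\frac{\alpha_i(r)\,dz}{(1-\epsilon_i)(1-z)},\qquad z\in(z_{r+1},z_r].\tag{4}$$
Let $\pi$ list the receivers in the order of their leftmost points, with those that have no point placed last. The intensity is chosen so that the product of the erasure probabilities over all points to the left of $z$ has mean $1-z$.

Accordingly, give the point $(i,z)$ the *score*
$$g(i,z)=\psi\big(\epsilon_i(1-z)\big).$$
Let $M_f$ be the largest score of a point with $i\in\mathcal N_f$, or $0$ if there is no such point. For $\gamma\ge0$, define
$$G_f(\gamma)=\int_{\{i\in\mathcal N_f,\ g>\gamma\}}g\,d\Lambda .$$

**Lemma III.3.** *For every flow $f$,*
$$E\big[\psi(\epsilon(B_\pi(f)))\big]\ \ge\ E[M_f]\ =\ E[G_f(M_f)].$$

*Proof outline:* Condition on the point that attains $M_f$. This only removes other points, so Jensen's inequality shows that the expected reward is at least the score. See Appendix D. $\square$

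**Theorem 2.** *For all receiver sets, all $\epsilon_1,\dots,\epsilon_N\in(0,1)$ and all $x\in\mathbb R_+^F$:*

1. $\Phi(x)\le8\,\Omega(x)$;
2. $|x|+\Phi(x)\le4\,\big(|x|+\Omega(x)\big)$;
3. $\Phi(x)\le\Omega(x)/(1-\epsilon_{\max})$.

*Proof outline:* With $\alpha=\beta$, we show that $C_f(\beta)\le4\gamma+4G_f(\gamma)$ for every $\gamma\ge0$. Setting $\gamma=M_f$ and applying Lemma III.3 gives part 1. The shifted choice $\alpha(r)=\beta(r+1)$ gives part 2. Part 3 needs no extra repetitions. See Appendix E. $\square$

This yields the main result.

**Theorem 3.** *In the model of Section II-A, with independent erasures and arbitrary receiver sets, the long-deadline capacity region satisfies*
$$\tfrac14\,\mathcal O\ \subseteq\ \mathcal C\ \subseteq\ \mathcal O,$$
*and the overhead satisfies*
$$\Omega(x)\ \le\ \tau(x)-|x|\ \le\ \Phi(x)\ \le\ 8\,\Omega(x).$$

*Proof:* Both $\Omega$ and $\Phi$ are positively homogeneous. Lemma II.1 gives $\mathcal C\subseteq\mathcal O$. Theorem 1 with $x=T\mu$ shows that $\mathcal C$ contains every $\mu$ with $|\mu|+\Phi(\mu)\le1$. The rest follows from Theorem 2. $\square$

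**Remarks:** 1) If some code achieves $\mu$, then $\Omega(\mu)\le1-|\mu|$, so RTC achieves $\mu/(8-7|\mu|)$. The loss vanishes as the total throughput approaches one packet per slot. 2) By part 3 of Theorem 2, the overhead is determined within a factor $1+o(1)$ as $\epsilon_{\max}\to0$, uniformly over all receiver sets. 3) The constant $D$ is exponential in $N$, because step 3 may visit up to $2^N-1$ labels. We make no claim of near-optimality for short deadlines.

### D. Performance Evaluation

Both examples concern the long-deadline limit.

*Moderate erasures.* Let all receivers have $\epsilon=0.3$, the value used for multiple flows in [1]. Take 20 flows of equal rate and any number of receivers, each of which wants two of the flows. Coding within flows gives a total throughput of $0.7$. For $x=(1,\dots,1)$, we have
$$\Omega(x)\ge2\psi(0.3)>0.857,\qquad \Phi(x)\le2\sum_{r\ge1}\psi(0.3^r)<1.134.$$
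The optimal total throughput therefore lies between $0.946$ and $0.959$, however the receiver sets overlap.

*Heavy erasures.* Let all receivers have $\epsilon=1-p$, with $p\to0$. Partition $N\ge1/p$ receivers among $F=\lceil\ln(1/p)\rceil$ flows, and let $x=(1,\dots,1)$. Then
$$|x|+\Omega(x)=\sum_{m=1}^F\frac1{1-\epsilon^m}\le F+\frac{1+\ln F}{p},$$
so RTC needs time $O(p^{-1}\ln\ln(1/p))$. Coding within flows needs time $F/p\ge p^{-1}\ln(1/p)$. If every packet is sent only once in step 1, then by (7) in Appendix C, step 3 needs time at least
$$\sum_{r\ge1}(1-\epsilon^{rN})\,\psi(\epsilon^r)\ \ge\ (1-e^{-1})\sum_{r\ge1}\frac{\epsilon^r}{rp}\ =\ (1-e^{-1})\,\frac{\ln(1/p)}{p}.$$
Thus neither of these simpler schemes is within a constant factor of capacity.

## IV. Joint Scheduling and Repetition Optimization

We now turn to the multi-frame problem of [1]. At the start of frame $k$, $a_f(k)$ new packets of flow $f$ arrive, and they expire at the end of that frame. The vectors $a(k)$ are i.i.d., with $a_f(k)\le a_{\max}$ and $E[a_f(k)]=\lambda_f$. Flow $f$ has a weight $w_f\ge0$ and requires a delivery ratio $q_f\in[0,1]$.

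As in [1], the scheduler keeps a deficit $\nu_f$ for each flow, initially zero, and uses a step size $\rho>0$:
$$
\begin{aligned}
x(k)&\in\arg\max\Big\{\sum_f\Big(\frac{w_f}{\rho}+\nu_f(k)\Big)x_f\ :\ 0\le x\le a(k),\ \ |x|+\Phi(x)\le T\Big\},\\
\nu_f(k+1)&=\max\{0,\ \nu_f(k)+q_fa_f(k)-x_f(k)\}.
\end{aligned}\tag{5}
$$
Frame $k$ is then transmitted by RTC as in Theorem 1. The scheduler does not need the arrival statistics. Below, a long-term average is the $\liminf$ of the expected average per frame.

**Theorem 4.** *Suppose that some policy, using arbitrary codes, delivers a long-term average of $\mu_f\ge4\lambda_fq_f$ packets of each flow $f$. Then (5) delivers a long-term average of at least $\lambda_fq_f-DT^{2/3}$ packets of each flow $f$, and its long-term weighted throughput is at least*
$$\frac14\sum_fw_f\mu_f-\frac{\rho Fa_{\max}^2}{2}-DT^{2/3}\sum_fw_f .$$

*Proof outline:* By Lemma II.1 and Theorem 2, a quarter of what any policy delivers is feasible in (5). The drift argument of [10] then applies. See Appendix F. $\square$

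## V. Conclusion

We considered NC across multicast flows with arbitrary receiver sets, independent erasures and a long common deadline. Adaptive repetition followed by unicast repair achieves the capacity region within a factor of 4 and the optimal overhead within a factor of 8. It also leads to an online scheduler whose guarantee holds against all codes. The exact region, correlated erasures, and deadlines that are only polynomial in the number of receivers are not settled here.

## Appendix

### A. Proof of Lemma II.1

Relabel the receivers so that $\pi=(1,\dots,N)$. Let $W_m$ collect the packets of all flows with $\min\mathcal N_f=m$. Let $Y_m^t$ list those $X_s$, $s\le t$, for which $J_s\cap[m]\ne\emptyset$. Let $\xi$ consist of $J_1,\dots,J_T$ and the shared randomness. With logarithms to base $|\mathbb F|$, put
$$e_m=\sum_{t=1}^TH(X_t\mid Y_m^{t-1},W_1,\dots,W_{m-1},\xi),\qquad e'_m=\sum_{t=1}^TH(X_t\mid Y_m^{t-1},W_1,\dots,W_m,\xi).$$

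For a fixed value of $\xi$, the $t$-th entropy in either sum depends only on the shared randomness and $J_1,\dots,J_{t-1}$. These are independent of $J_t$, so the chain rule gives
$$I(W_m;Y_m^T\mid W_1,\dots,W_{m-1},\xi)=\big(1-\epsilon([m])\big)(e_m-e'_m).$$
For fixed $\xi$, the delivered packets in $W_m$ form a fixed set. They are functions of $Y_m^T$, and they are uniform and independent of $W_1,\dots,W_{m-1}$. Hence the left side is at least the sum of $x_f$ over the flows with $\min\mathcal N_f=m$.

We have $e_1\le T$ and $e'_N\ge0$. Also $e_{m+1}\le e'_m$, because conditioning reduces entropy. Dividing by $1-\epsilon([m])$ and summing over $m$ gives
$$\sum_f\frac{x_f}{1-\epsilon(B_\pi(f))}\le T.$$
The lemma follows from $1/(1-y)=1+\psi(y)$. $\square$

### B. Proof of Lemma III.1

Let $V_i$ be the span of the coding vectors received by $i$. Let $A_i$ be the span of the unit vectors of the packets from step 1 that $i$ wants. We maintain two properties.

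- (P1) The vector of a token with label $S$ lies in $V_j+A_j$ for every $j\in S$.
- (P2) $V_i$ and the vectors of the tokens owned by $i$ together span $V_i+A_i$.

Both hold after step 2.

Consider a slot of step 3, with selected vectors $v_i$, $i\in I\subseteq S$. For $i\in I$, let $U_i$ be spanned by $V_i$ and the vectors of the other tokens of $i$. By (P2), $V_i+A_i=U_i+\langle v_i\rangle$. By (P1), every combination $v=\sum_{j\in I}c_jv_j$ lies in this space.

If $v_i\notin U_i$, the coefficient vectors $c$ for which $v\in U_i$ form a proper subspace of $\mathbb F^I$. At most $N\le|\mathbb F|$ proper subspaces together contain at most
$$|\mathbb F|\big(|\mathbb F|^{|I|-1}-1\big)+1<|\mathbb F|^{|I|}$$
vectors, so we can choose $c$ outside all of them. Then $U_i+\langle v\rangle=U_i+\langle v_i\rangle$ for all $i\in I$, and replacing $v_i$ by $v$ preserves (P2).

Adding $v$ to $V_j$ for $j\in J$ preserves both properties, and it makes the selected tokens of these receivers redundant. Finally, $v\in V_j+A_j$ for all $j\in S\cup J$, so (P1) holds for the new label. When no token remains, (P2) gives $A_i\subseteq V_i$ for all $i$. $\square$

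### C. Proof of Theorem 1

First run RTC without a deadline, for an integer profile $u$ with $n$ packets in total. It ends almost surely, since every slot of step 3 deletes a token with probability at least $1-\epsilon_{\max}$.

For $i\in S$, let $L_i(S)$ count the slots in which a token of $i$ with label $S$ is selected. Labels only grow, so each label is processed at most once. While it is processed, every owner of a token with that label is served in every slot. The completion time is therefore
$$T_{\rm end}=n+\sum_{f,s}(s-1)u_f(s)+\sum_{S\ne\emptyset}\max_{i\in S}L_i(S).\tag{6}$$

*Means.* Fix a receiver $i$. Assign a slot to a packet wanted by $i$ if that packet is sent in the slot during step 1, or if the token created for $i$ and that packet is selected. Each slot is assigned to at most one packet, and the assignment depends only on the past. We may thus generate the process by giving each of these packets its own independent i.i.d. sequence of reception sets, with one further sequence for the unassigned slots.

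For one such packet, let $H_r$ be the union of the first $r$ sets of its sequence. If the packet is sent $s$ times in step 1, its token is selected with label $S$ once for each $r\ge s$ with $H_r=S\setminus\{i\}$. Put $P_r(S)=\Pr(H_r=S)$. Independence across receivers gives
$$\Pr(H_r=S\setminus\{i\})=\psi(\epsilon_i^r)\,P_r(S).$$
Summing over the packets,
$$E[L_i(S)]=\sum_{r\ge1}P_r(S)\,\psi(\epsilon_i^r)\,d_i(r).\tag{7}$$
Since $\sum_SP_r(S)=1$, we obtain
$$\sum_{S\neq\emptyset}\max_{i\in S}E[L_i(S)]\le\sum_{r\ge1}\max_i\psi(\epsilon_i^r)\,d_i(r).\tag{8}$$

*Fluctuations.* By (6) and (8), $T_{\rm end}\le n+\varphi(u)+\Delta$, where
$$\Delta=\sum_{S\neq\emptyset}\max_{i\in S}\big|L_i(S)-E[L_i(S)]\big|.$$
For fixed $i$ and $S$, the contributions of different packets to $L_i(S)$ are independent. Given that a contribution is nonzero, it is geometric with success probability at least $1-\epsilon_i$. Its second moment is thus at most $2/(1-\epsilon_i)$ times its mean. The Cauchy–Schwarz inequality and (8) give
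$$E[\Delta^2]\le2^N\sum_S\sum_{i\in S}\operatorname{Var}L_i(S)\le\frac{N2^{N+1}}{1-\epsilon_{\max}}\,\varphi(u).\tag{9}$$

*The deadline.* Let $u^*$ attain $\Phi(x)$, and use the profile $u_f(s)=\lfloor(1-T^{-1/3})u_f^*(s)\rfloor$. Since $\varphi$ is monotone and homogeneous, $n+\varphi(u)\le T-T^{2/3}$. By (9) and Markov's inequality,
$$\Pr(T_{\rm end}>T)\le\frac{N2^{N+1}}{1-\epsilon_{\max}}\,T^{-1/3}.$$
The profile contains between $x_f-T^{2/3}-r_0$ and $x_f\le T$ packets of flow $f$. By Lemma III.1, all of them are delivered when $T_{\rm end}\le T$. The stated bound follows. $\square$

### D. Proof of Lemma III.3

Let $\Pi$ be the Poisson process. We use Mecke's formula [11, Theorem 4.1]: for nonnegative measurable $h$,
$$E\sum_{y\in\Pi}h(y,\Pi\setminus\{y\})=\int E[h(y,\Pi)]\,\Lambda(dy).$$
The integrals over $y=(i,z)$ below are restricted to $i\in\mathcal N_f$.

Positions and scores are almost surely distinct, since $\Lambda$ has no atoms and $g(i,\cdot)$ is strictly decreasing. Applying Mecke's formula to the point with the top score, and then Fubini's theorem, gives
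$$E[M_f]=\int g(y)\Pr\big(M_f<g(y)\big)\,\Lambda(dy)=E[G_f(M_f)].\tag{10}$$

Let $Q_z$ be the product of $\epsilon_j$ over all points $(j,z')\in\Pi$ with $z'<z$. Suppose that $(i,z)\in\Pi$ and $i\in\mathcal N_f$. Every receiver in $B_\pi(f)$ other than $i$ then has a point to the left of $z$, so $\epsilon(B_\pi(f))\ge\epsilon_iQ_z$. Using this at the point with the top score, Mecke's formula gives
$$E\big[\psi(\epsilon(B_\pi(f)))\big]\ge\int E\big[\psi(\epsilon_iQ_z)\,\mathbf 1\{M_f<g(y)\}\big]\,\Lambda(dy).\tag{11}$$

The event $M_f<g(y)$ says that a fixed region contains no point. Conditioned on it, $\Pi$ is a Poisson process with intensity at most $\Lambda$. Its generating functional and (4) give
$$E\big[Q_z\mid M_f<g(y)\big]\ge\exp\Big(-\sum_j\int_0^z(1-\epsilon_j)\,\Lambda(j,dz')\Big)=\exp\Big(-\int_0^z\frac{dz'}{1-z'}\Big)=1-z.$$
Since $\psi$ is convex and increasing, the integrand in (11) is at least $g(y)\Pr(M_f<g(y))$. Comparing with (10) completes the proof. $\square$

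### E. Proof of Theorem 2

Let $\beta$ attain the maximum in Lemma III.2. Fix a flow $f$ and a number $\gamma\ge0$. Put $\eta=\gamma/(1+\gamma)$, so that $\psi(\eta)=\gamma$. Call receiver $i$ *weak at $r$* if $\epsilon_i(1-z_r)>\eta$, and *strong at $r$* otherwise. We will charge the weak receivers to $G_f(\gamma)$ and the strong ones to $\gamma$.

When a single receiver $i$ is under discussion, write $\epsilon=\epsilon_i$ and $p=1-\epsilon$. On $(z_{r+1},z_r]$,
$$g(i,z)\,\Lambda(i,dz)=\frac{\alpha_i(r)\,\epsilon\,dz}{p\,(p+\epsilon z)}.$$
This interval has length $1/(2r(r+1))$. The integral over it is therefore at least $\alpha_i(r)h_r(\epsilon)$, where
$$h_r(\epsilon)=\frac{\epsilon}{p\,(r+1)(2rp+\epsilon)}.$$
If $i$ is weak at $r$, then $g(i,z)>\gamma$ on the whole interval. Hence
$$\sum_{r\ge1}\ \sum_{i\in\mathcal N_f\text{ weak at }r}\alpha_i(r)\,h_r(\epsilon_i)\le G_f(\gamma).\tag{12}$$

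**1)** Take $\alpha(r)=\beta(r)$. Using $\epsilon^{-j}\ge1+jp$, we get
$$\frac{h_r(\epsilon)}{\psi(\epsilon^r)}=\frac{\sum_{j=0}^{r-1}\epsilon^{-j}}{(r+1)(2rp+\epsilon)}\ \ge\ \frac{r+r(r-1)p/2}{(r+1)\big(1+(2r-1)p\big)}\ \ge\ \frac14 .\tag{13}$$
The last inequality is linear in $p$ after clearing denominators, and it holds at $p=0$ and at $p=1$. By (12) and (13), the weak receivers contribute at most $4G_f(\gamma)$ to $\sum_r\theta_f(r)$.

If $i$ is strong at $r$, Bernoulli's inequality gives
$$\epsilon_i^r\le\eta^r\Big(1-\frac1{2r}\Big)^{-r}\le2\eta^r.$$
Let $s$ be the least positive integer with $4\eta^s\le1$. For $r\ge s$, every strong receiver has $\psi(\epsilon_i^r)\le4\eta^r$. Since $\beta(r)$ is a probability vector, the strong receivers contribute at most $4\eta^r$ to $\theta_f(r)$. By the choice of $s$, we also have $s-1\le\sum_{r=1}^{s-1}4\eta^r$. Using this $s$ in (3),
$$C_f(\beta)\le4\sum_{r\ge1}\eta^r+4G_f(\gamma)=4\gamma+4G_f(\gamma).$$

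This holds for every $\gamma\ge0$, so we may set $\gamma=M_f$ and take expectations. Lemma III.3 gives
$$C_f(\beta)\le8\,E\big[\psi(\epsilon(B_\pi(f)))\big].$$
The law of $\pi$ does not depend on $f$. Multiplying by $x_f$ and summing gives $\Phi(x)\le8\Omega(x)$.

**2)** Take $\alpha(r)=\beta(r+1)$. By the inequality of arithmetic and geometric means,
$$\frac{h_r(\epsilon)}{\psi(\epsilon^{r+1})}=\frac{\sum_{j=0}^{r}\epsilon^{-j}}{(r+1)(2rp+\epsilon)}\ \ge\ \frac{\epsilon^{-r/2}}{2rp+1}\ \ge\ \frac{e^{rp/2}}{2rp+1}\ \ge\ \frac12 .$$
The last step uses $e^y-2y\ge2-2\ln2>1/2$. By (12), the receivers that are weak at $r$ contribute at most $2G_f(\gamma)$ to $\sum_{r\ge1}\theta_f(r+1)$.

We claim that
$$C_f(\beta)\le3+2\gamma+2G_f(\gamma).\tag{14}$$
If $\gamma=0$, all receivers are weak, and $s=2$ in (3) proves the claim. Suppose that $\gamma>0$. If $i$ is strong at $r$, then
$$\epsilon_i^{r+1}\le\epsilon_i^{r-1/2}\le\eta^{r-1/2}\Big(1+\frac1{2r-1}\Big)^{r-1/2}\le\sqrt e\,\eta^{r-1/2}.$$
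Define $\chi(t)=\psi\big(\min\{1/2,\sqrt e\,\eta^t\}\big)$, which is nonincreasing and at most $1$. Direct integration gives
$$\int_0^\infty\chi(t)\,dt=\frac{1/2+2\ln2}{\ln(1+1/\gamma)}\le2\gamma+1,$$
because $1/2+2\ln2<2$ and $\ln(1+1/\gamma)\ge1/(\gamma+1/2)$. Consequently,
$$\sum_{r\ge1}\chi(r-1/2)\le2\gamma+2.$$

Let $s$ be the least positive integer with $\sqrt e\,\eta^{s-1/2}\le1/2$. For $r<s$ we have $\chi(r-1/2)=1$. For $r\ge s$, the receivers that are strong at $r$ contribute at most $\chi(r-1/2)$ to $\theta_f(r+1)$. Using $s+1$ in (3),
$$C_f(\beta)\le s+\sum_{r\ge s}\theta_f(r+1)\le1+\sum_{r\ge1}\chi(r-1/2)+2G_f(\gamma),$$
which proves (14).

Setting $\gamma=M_f$ in (14) and applying Lemma III.3 gives
$$1+C_f(\beta)\le4\Big(1+E\big[\psi(\epsilon(B_\pi(f)))\big]\Big).$$
Multiplying by $x_f$ and summing proves part 2.

**3)** Take $u_f(1)=x_f$, so that $d_i(r)=d_i(1)$ for all $r$. An ordering that starts with $i$ shows that $\psi(\epsilon_i)d_i(1)\le\Omega(x)$. Since $\psi(\epsilon_i^r)\le\epsilon_{\max}^{r-1}\psi(\epsilon_i)$, summing over $r$ in (2) gives $\Phi(x)\le\Omega(x)/(1-\epsilon_{\max})$. $\square$

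### F. Proof of Theorem 4

Apply Lemma II.1 to one frame of the given policy, treating all earlier packets and events as shared randomness. Given $a(k)=a$, the expected deliveries lie in the compact convex set
$$\{x:\ 0\le x\le a,\ |x|+\Omega(x)\le T\}.$$
There are finitely many arrival vectors $a$. Averaging over frames and passing to a convergent subsequence gives points $x^*(a)$ in these sets with $E[x_f^*(a)]\ge\mu_f$. By part 2 of Theorem 2, $x^*(a)/4$ is feasible in (5).

Let $Z(k)=\frac12\sum_f\nu_f(k)^2$ and $b=Fa_{\max}^2/2$. The deficit update gives
$$Z(k+1)-Z(k)\le b+\sum_f\nu_f(k)\big(q_fa_f(k)-x_f(k)\big).$$
Compare the maximizer $x(k)$ with $x^*(a(k))/4$. Since $a(k)$ is independent of $\nu(k)$ and $\lambda_fq_f\le\mu_f/4$, we obtain
$$E[Z(k+1)-Z(k)]\le b+\frac1\rho\sum_fw_f\Big(E[x_f(k)]-\frac{\mu_f}{4}\Big).\tag{15}$$

Sum (15) over $k\le K$. As $Z(1)=0$ and $Z\ge0$, the average of $\sum_fw_fE[x_f(k)]$ is at least $\frac14\sum_fw_f\mu_f-\rho b$.

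The same sum gives $E[Z(K+1)]=O(K)$, so $E[\nu_f(K+1)]/K\to0$. Since
$$\nu_f(K+1)\ge\sum_{k\le K}\big(q_fa_f(k)-x_f(k)\big),$$
the long-term average of $x_f(k)$ is at least $\lambda_fq_f$. By Theorem 1, the expected deliveries of flow $f$ in frame $k$ fall short of $x_f(k)$ by at most $DT^{2/3}$. Both claims follow. $\square$
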